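# Cycles and Chaos in Coalition Portfolio Selection with Unequal Elasticities of Intertemporal Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou found the time-consistent strategy of a coalition of Epstein–Zin investors who share a fund in a Black–Scholes market and differ only in their discount rates. We let the members also differ in their elasticities of intertemporal substitution $(1-\alpha_i)^{-1}$, $\alpha_i\in(0,1)$, and keep a common risk aversion $\gamma\in(0,1)$. Suppose that two values of $\sqrt{1-\alpha_i}$ differ by more than $2\gamma$. Then, for suitable discount rates, Pareto weights and bequest weights, the unique equilibrium consumption rate is periodic with three members and chaotic with four. With two members it always converges as the horizon grows. The constant $2\gamma$ is sharp for oscillations that bifurcate from a stationary point, whatever the number of members. For $\gamma<1/6$, cycles also occur in an open set of large coalitions with equal Pareto weights and the original terminal utility.

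**Keywords.** Portfolio selection, recursive utility, coalition, time-inconsistency, turnpike property, Hopf bifurcation, horseshoe.

**AMS subject classifications.** 91G10, 91B10, 93E20, 37G10, 37N40.

## 1 Introduction

A group whose members discount the future differently will in general want to revise its plans. Following Strotz [15], one therefore looks for a plan that the group has no reason to change at any date. Wang and Zhou [17] did this for Epstein–Zin investors who pool their wealth, with a common risk aversion and a common elasticity of intertemporal substitution (EIS, for short). Their equilibrium is orderly. The coalition holds the Merton portfolio. Under their condition (A1), the consumption rates of any two members are ranked in the same way at every date [17, Proposition 5.1].

It is natural to give each member an individual EIS, as is done in asset pricing (see Gârleanu and Panageas [7]). One might hope that the ranking still settles down far from the terminal date. One might also hope that consumption converges as the horizon grows, as it does for each member alone. The purpose of this paper is to show that both hopes fail.

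Let $\gamma\in(0,1)$ be the common risk aversion and let $(1-\alpha_i)^{-1}$, with $\alpha_i\in(0,1)$, be the EIS of agent $i$. The relevant measure of heterogeneity turns out to be
$$\Delta=\max_i\sqrt{1-\alpha_i}-\min_i\sqrt{1-\alpha_i}.$$
Our contributions are the following.

(i) Take any two elasticities with $\Delta>2\gamma$. For suitable discount rates, Pareto weights and bequest weights, aggregate consumption is periodic in a coalition of three agents. With four agents it can follow a stable cycle or be chaotic (Theorem 4.2). The equilibrium consumption is unique, so this cannot be avoided by selecting another equilibrium.

(ii) Three agents are needed for a cycle, since consumption always converges with two. If $\Delta<2\gamma$, no cycle bifurcates from a stationary point, for any number of agents (Theorem 4.3).

(iii) For $\gamma<1/6$, stable cycles occur in large coalitions even if the EIS is the only feature of [17] that is changed. Two members can then exchange places in the consumption ranking infinitely often (Theorem 4.4).

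| Coalition | Consumption at long horizons |
|---|---|
| Two agents | Always converges |
| Any size, $\Delta<2\gamma$ | No cycle bifurcates from a stationary point |
| Three agents, $\Delta>2\gamma$ | Can be periodic |
| Four agents, $\Delta>2\gamma$ | Can follow a stable cycle, or be chaotic |
| Many agents, equal weights, $\gamma<1/6$ | Can follow a stable cycle |

Table 1: Summary of the results

### 1.1 Literature review on time-consistent coalitions

Jackson and Yariv [9] explain why collective choice is time-inconsistent. De-Paz, Marín-Solano, and Navas [5] construct time-consistent cooperative rules for additive utilities that differ across agents. Ekeland and Pirvu [6] find two equilibria in an infinite-horizon Merton problem with non-exponential discounting. The recursive model and its equilibrium equation come from Wang, Yong, and Zhou [16] and Wang and Zhou [17], which are the closest works to ours.

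### 1.2 Literature review on cycles and chaos

Cycles and chaos in optimal growth go back to Benhabib and Nishimura [3] and Boldrin and Montrucchio [4], where the technology is nonlinear. Battaglini [2] shows that time-inconsistency can produce cyclic and chaotic equilibria in a discrete-time policy game. In our model the wealth equation is linear, preferences are homothetic, and the oscillation appears in the unique finite-horizon equilibrium. We know of no earlier example of this kind in a Merton problem.

Two of our tools are borrowed. Obtaining chaos by rescaling near a triple zero eigenvalue is a method of Arneodo, Coullet, Spiegel, and Tresser [1]; see also Ibáñez and Rodríguez [8]. The first-order multiplier in the proof of Theorem 4.3 follows an idea of Popov [13].

Section 2 describes the model and Section 3 reduces it to an ODE. Section 4 states the main results, and Section 5 interprets them. The longer proofs are in Section 6.

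## 2 The model and problem formulation

Fix $\mu>\nu\ge0$ and $\sigma>0$. As in [17], a strategy consists of bounded, nonnegative, deterministic proportions $\pi_i,c_i$ on $[0,T]$, for $i=1,\dots,N$. With $\Pi=\sum_i\pi_i$ and $C=\sum_ic_i$, the coalition's wealth satisfies
$$dX=[\nu+(\mu-\nu)\Pi-C]X\,dt+\sigma\Pi X\,dW .$$
The utility of agent $i$ is given by
$$Y_i(t)=\mathbb E_t\Big[\int_t^Tg_i\big(c_i(r)X(r),Y_i(r)\big)dr+b_i\frac{X(T)^{1-\gamma}}{1-\gamma}\Big],$$
$$g_i(q,y)=\alpha_i^{-1}\big((1-\gamma)y\big)^{1-\frac{\alpha_i}{1-\gamma}}\Big[q^{\alpha_i}-\rho_i\big((1-\gamma)y\big)^{\frac{\alpha_i}{1-\gamma}}\Big].$$
Here $\gamma,\alpha_i\in(0,1)$, $\rho_i>0$ is the discount rate, and $b_i>0$ is the bequest weight. The coalition's objective is $J(t,x;\pi,c)=\sum_i\lambda_iY_i(t)$, with Pareto weights $\lambda_i>0$ summing to one. The case solved in [17] is $\alpha_i=\alpha$, $\lambda_i=1/N$, $b_i=1$.

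We use the Markovian solution $Y_i=\theta_iX^{1-\gamma}/(1-\gamma)$ of [17, Proposition 2.1], where
$$\dot\theta_i+(1-\gamma)H_i(\theta_i,\pi,c)=0,\qquad\theta_i(T)=b_i,\tag{2.1}$$
$$H_i=\theta_i\Big[\nu+(\mu-\nu)\Pi-\frac{\gamma\sigma^2}{2}\Pi^2-C-\frac{\rho_i}{\alpha_i}\Big]+\frac1{\alpha_i}\theta_i^{1-\frac{\alpha_i}{1-\gamma}}c_i^{\alpha_i}.$$
Equation (2.1) is linear in $\theta_i^{\alpha_i/(1-\gamma)}$ and has a unique positive solution.

**Definition 2.1** ([17]). A strategy $(\bar\pi,\bar c)$ is an *equilibrium Pareto investment-consumption strategy* (EPICS, for short) if
$$\limsup_{\varepsilon\to0^+}\frac{J(t,x;\pi^\varepsilon,c^\varepsilon)-J(t,x;\bar\pi,\bar c)}{\varepsilon}\le0$$
for all $t<T$, $x>0$ and all strategies $(\pi,c)$. Here $(\pi^\varepsilon,c^\varepsilon)$ equals $(\pi,c)$ on $[t,t+\varepsilon)$ and $(\bar\pi,\bar c)$ afterwards.

## 3 The equilibrium ODE

Put
$$m=\frac{1-\gamma}{\gamma},\quad\beta_i=\frac{\alpha_i}{1-\alpha_i},\quad R=\nu+\frac{(\mu-\nu)^2}{2\gamma\sigma^2},\quad A_i=R-\frac{\rho_i}{\alpha_i},\quad\Lambda_i=\lambda_i^{1/\gamma}.$$
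For $\xi\in\mathbb R^N$ define
$$y_i=e^{-\beta_i\xi_i},\qquad F_i=A_i+\frac{y_i}{\alpha_i},\qquad w_i=\frac{\Lambda_ie^{m\xi_i}}{\sum_j\Lambda_je^{m\xi_j}},\qquad C=\sum_jw_jy_j.$$
Only the ratios of the $\Lambda_i$ matter. In the remaining time $\tau=T-t$, consider the system
$$\xi_i'=\gamma F_i+\Psi,\qquad\Psi=\sum_jw_j\big[(1-\gamma)F_j-y_j\big].\tag{3.1}$$

**Proposition 3.1.** *Solutions of (3.1) exist for all $\tau\ge0$. Along a solution, $y_i$ and $\xi_i'$ have bounds that do not depend on $\Lambda$. A strategy is an EPICS if and only if, for almost every $t$,*
$$\Pi=\frac{\mu-\nu}{\gamma\sigma^2},\qquad c_i(t)=(w_iy_i)\big(\xi(T-t)\big).$$
*Here $\xi$ solves (3.1), and $b\mapsto\xi(0)$ is a diffeomorphism of $(0,\infty)^N$ onto $\mathbb R^N$ that does not depend on $T$. If $\lambda_i=1/N$ and $b_i=1$, then $\xi_i(0)=\log N$.*

For $k>0$, the substitution
$$\big(A_i,\ \Lambda_i,\ \xi_i(\tau)\big)\mapsto\big(kA_i,\ k^{m/\beta_i}\Lambda_i,\ \xi_i(k\tau)-\beta_i^{-1}\log k\big)\tag{3.2}$$
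maps solutions to solutions and multiplies $C$ by $k$. Since $R>0$, a small $k$ makes all discount rates positive. So we may choose the $A_i$ freely in $\mathbb R$ when building examples.

Set
$$D_i=\frac{\gamma y_i}{1-\alpha_i},\qquad e_i=y_i+m(y_i-C).$$

**Proposition 3.2.** *The divergence of (3.1) equals $-C-\sum_i(1-w_i)D_i$, and hence is negative everywhere. A point is stationary if and only if $F_i=C$ for all $i$. At such a point the Jacobian is $\mathsf J_{ij}=-D_i\delta_{ij}+w_j(D_j-e_j)$, and*
$$\det(s-\mathsf J)=f(s)\prod_j(s+D_j),\qquad f(s)=\sum_jw_j\frac{s+e_j}{s+D_j}.\tag{3.3}$$

*Proof.* We have $\partial_j(\gamma F_j)=-D_j$ and $\partial_j[(1-\gamma)F_j-y_j]=D_j-y_j$. The weights $w_j$ are constant in the direction $\mathbf 1=(1,\dots,1)$, which gives the divergence. At a stationary point the $F_i$ are all equal, and when they are equal, $\xi_i'=F_i-C$. At such a point, differentiating the weights adds $-mw_j(y_j-C)$ to $\partial_j\Psi$. This gives $\mathsf J$. It is a rank-one perturbation of a diagonal matrix, and (3.3) follows. ∎

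## 4 The main results

Write $C(\tau)=C(\xi(\tau))$. This is the aggregate consumption rate when time $\tau$ remains. In particular, it is the initial rate in the problem with horizon $\tau$.

**Definition 4.1.** Let $\Omega$ be the set of locally uniform limits on $\mathbb R$ of $C(\tau_n+\cdot)$, over all sequences $\tau_n\to\infty$. The coalition is *cyclic* if $\Omega$ consists of the translates of one nonconstant periodic function. It is *chaotic* if $\Omega$ is compact and the translation flow on $\Omega$ has positive topological entropy and infinitely many periodic orbits.

In both cases initial consumption has no limit as $T\to\infty$.

### 4.1 Cycles, chaos, and the threshold

**Theorem 4.2.** *Fix the market, $\gamma$, and $\alpha_-,\alpha_+\in(0,1)$ with*
$$\sqrt{1-\alpha_-}-\sqrt{1-\alpha_+}>2\gamma.$$
*There are coalitions with all $\alpha_i\in\{\alpha_-,\alpha_+\}$ of each of the following kinds.*

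*(i) $N=3$ and the coalition is cyclic.*

*(ii) $N=4$, the coalition is cyclic, and it stays cyclic under all small changes of $(\alpha_i,\rho_i,\lambda_i,b_i)$.*

*(iii) $N=4$ and the coalition is chaotic. After any small change of $(\alpha_i,\rho_i,\lambda_i)$, it is again chaotic for suitable bequest weights.*

*In (ii) and (iii), the data can be taken arbitrarily close to those of one fixed coalition, and the solutions arbitrarily close to one of its stationary points.*

**Theorem 4.3.** *(i) If $N=2$, each agent's equilibrium consumption rate converges as $\tau\to\infty$.*

*(ii) Let $N$ be arbitrary and $\Delta<2\gamma$. At a stationary point, at most one eigenvalue, counted with multiplicity, has nonnegative real part. The point has a neighborhood that contains no nonconstant periodic orbit, for the given data or for any sufficiently close data.*

Since $\Delta$ can take any value in $[0,1)$, some coalition has cycles bifurcating from a stationary point if and only if $\gamma<1/2$.

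### 4.2 Coalitions with equal weights

**Theorem 4.4.** *Fix the market and $\gamma<1/6$, and take $\lambda_i=1/N$ and $b_i=1$. For some $N$, there is a nonempty open set of $(\alpha_i,\rho_i)_{i\le N}$ for which the coalition is cyclic. For some data in this set, the difference between two agents' consumption rates changes sign infinitely often as $\tau\to\infty$.*

**Remark 4.5.** Theorem 4.3(ii) is local: we do not know whether large cycles can occur when $\Delta<2\gamma$. The oscillations we construct have small amplitude, and we do not claim that the constant $1/6$ is optimal. Theorem 4.2(iii) uses a published computer-assisted theorem [18]. The other results do not.

## 5 Interpretation

### 5.1 Comparison with the one-agent model

For $N=1$, equation (3.1) is a scalar autonomous ODE, so consumption is monotone and converges. In all our examples every member would therefore behave in this way alone, and all members want the same portfolio. The oscillation comes entirely from dividing the fund. This gives a strong form to the observation in [17] that sharing wealth is harder for a coalition than investing it.

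### 5.2 Comparison with the common-EIS model

The weight $w_j$ is agent $j$'s share of the coalition's objective. We have $e_j<0$ exactly when her share of consumption is less than $(1-\gamma)w_j$. The number $D_j$ is the rate at which $\xi_j$ adjusts when $\Psi$ is held fixed.

With a common EIS, $e_j$ and $D_j$ are ordered in the same way across agents, so those who consume little relative to their weight also adjust slowly. Our examples reverse this. An agent with a high EIS has $e_j<0$, yet adjusts faster than an agent with a low EIS and $e_j>0$.

The first numerical example in [17] has $\gamma=0.1$ and $\alpha=0.3$. With $\alpha_-=0.3$, Theorem 4.2 applies to $\alpha_+=0.6$. The corresponding elasticities are about $1.43$ and $2.5$.

## 6 Appendix: Proof of the main results

We use the following known results. A *horseshoe* means a compact hyperbolic invariant set on which the flow is a suspension of a transitive subshift of finite type with positive entropy.

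**(F1)** Suppose that a stationary point in a smooth family of ODEs has no eigenvalue with positive real part. Then there is a local center manifold of any prescribed finite smoothness, jointly in the state and the parameters. It contains all orbits that stay nearby for all time. There is an equally smooth local projection onto it that commutes with the flow. If the projection of a solution stays near the stationary point, the solution approaches its projection exponentially. See [14, Chapter 5].

**(F2)** If a simple pair of nonzero eigenvalues crosses the imaginary axis transversally, and no other eigenvalue lies on the axis, then periodic orbits bifurcate. Suppose also that the other eigenvalues are stable and that the cubic normal-form coefficient has negative real part. Then these orbits are hyperbolic and attract all nearby points off the stable manifold of the stationary point. This is Hopf's theorem; see [12].

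**(F3)** The Michelson equation $x'''+x'+x^2/2=1$ has a horseshoe. Wilczak [18] proves that a Poincaré map has symbolic dynamics of positive entropy on a compact invariant set. Katok's theorem [10] then gives the horseshoe.

**(F4)** Horseshoes and hyperbolic periodic orbits persist under $C^1$-small perturbations [11]. A compact subset of the basin of a hyperbolic attracting orbit stays in the basin.

### Appendix A: Proof of Proposition 3.1

Let $M=\max_jy_j/\alpha_j$ and $\bar A=\max_j|A_j|$. If $i$ attains the maximum $M$, then
$$\xi_i'\ge-\bar A+\gamma M+\sum_jw_j(1-\gamma-\alpha_j)\frac{y_j}{\alpha_j}\ge-\bar A+M\min\{\gamma,\,1-\max_j\alpha_j\}.$$
So $M$ decreases whenever it exceeds a constant independent of $\Lambda$. This bounds $y$ and $\xi'$ and gives global existence.

Let $\bar\theta$ solve (2.1) for $(\bar\pi,\bar c)$. A deviation on $[t,t+\varepsilon)$ changes it by $O(\varepsilon)$ on that interval. Hence the numerator in Definition 2.1 equals
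$$x^{1-\gamma}\int_t^{t+\varepsilon}\sum_i\lambda_i\big[H_i(\bar\theta_i,\pi,c)-H_i(\bar\theta_i,\bar\pi,\bar c)\big]dr+O(\varepsilon^2).$$
Thus $(\bar\pi,\bar c)$ is an EPICS if it maximizes $\sum_i\lambda_iH_i(\bar\theta_i,\cdot,\cdot)$ almost everywhere. Constant deviations at Lebesgue points show that this condition is also necessary.

Define
$$w_i=\frac{\lambda_i\theta_i}{\sum_j\lambda_j\theta_j},\qquad\xi_i=\frac{\log\theta_i}{1-\gamma}-\log w_i.$$
Then $w_i$ is proportional to $\Lambda_ie^{m\xi_i}$, as in Section 3, and $\theta_i=(w_ie^{\xi_i})^{1-\gamma}$. So $\theta\mapsto\xi$ is a diffeomorphism. By strict concavity in $(\Pi,c)$, the maximizer is $\Pi=(\mu-\nu)/(\gamma\sigma^2)$ and $c_i=w_iy_i$. In the variable $\tau$, (2.1) becomes
$$(\log\theta_i)'=(1-\gamma)(F_i-C).\tag{6.1}$$
This is equivalent to (3.1), and $\theta=b$ gives the initial value. ∎

### Appendix B: Proof of Theorem 4.2

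Put $a_j=\sqrt{1-\alpha_j}/\gamma$. By (3.2), we may normalize a stationary point so that $mC=1$. With $z_j=y_j/\gamma$, we then have
$$e_j=z_j-1,\qquad D_j=\frac{z_j}{a_j^2},\qquad E:=\sum_jw_j\Big(z_j-\frac1{1-\gamma}\Big)=0.\tag{6.2}$$
Conversely, any positive $z_j,w_j$ with $\sum_jw_j=1$ and $E=0$ come from a stationary point $\xi^*$. Indeed, take
$$\xi_j^*=-\beta_j^{-1}\log y_j,\qquad A_j=1/m-y_j/\alpha_j,\qquad\Lambda_j=w_je^{-m\xi_j^*}.$$
We shall also need the quantity
$$Q=\sum_j\frac{w_j}{D_j}\Big(1-\gamma^2-\frac{\alpha_j}{z_j}\Big).$$
Since $f$, $E$ and $Q$ are linear in $w$, we leave $w$ unnormalized in Step 1.

**Step 1. A triple zero eigenvalue.** Let $\alpha_1=\alpha_3=\alpha_-$ and $\alpha_2=\alpha_+$, so that $a_1>a_2+2$. For this theorem we take $\alpha_4=\alpha_-$. For later use, we note that the argument is uniform in $\alpha_4\in(0,\alpha_-]$.

We first use agents 1 and 2 only. Take $z_2=a_2/(a_2+1)$. Then $e_2<0$ and $1/e_2-1/D_2=-(a_2+1)^2$. For $z_1>1$, consider
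$$h(z_1)=\frac1{e_1}-\frac1{D_1}=\frac1{z_1-1}-\frac{a_1^2}{z_1}.$$
This function has one critical point. It decreases from $+\infty$ to $-(a_1-1)^2$ and then increases to $0$. Since $a_1-1>a_2+1$, the equation $h(z_1)=-(a_2+1)^2$ has two simple roots.

Take either root and set $w_j=D_j/|e_j|$ for $j=1,2$. Let $f_{12}$, $E_{12}$, $Q_{12}$ denote the contributions of these two agents. Then $f_{12}(0)=f_{12}'(0)=0$, so
$$f_{12}(s)=\frac{(w_1+w_2)s^2}{(s+D_1)(s+D_2)},\qquad f_{12}''(0)>0.$$
Also $1/D_1-1/D_2=1/e_1-1/e_2>0$, and therefore
$$E_{12}<w_1e_1+w_2e_2=D_1-D_2<0.$$
The contribution of agent 1 to $Q_{12}$ is
$$\frac{\alpha_1}{z_1}+\frac{1-\gamma^2-\alpha_1}{z_1-1}.$$
This is strictly decreasing in $z_1$, because $1-\alpha_1=\gamma^2a_1^2>\gamma^2$. Hence $Q_{12}\ne0$ for at least one of the two roots. We choose such a root.

Now add agents 3 and 4, with
$$z_3=1/\delta,\quad w_3=\delta v_3,\qquad z_4=\delta,\quad w_4=D_4^3v_4.$$
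Keep $(w_2,z_2)$ fixed and consider the map
$$\Phi_\delta(w_1,z_1,v_3,v_4)=\big(f(0),\ f'(0),\ \tfrac12f''(0),\ E\big).$$
As $\delta\to0$, we have $Q\to Q_{12}$, and $\Phi_\delta$ converges locally in $C^1$ to
$$\Phi_0=\big(f_{12}(0),\ f_{12}'(0),\ \tfrac12f_{12}''(0)-v_4,\ E_{12}+v_3\big).$$
By the signs found above, $\Phi_0$ has a zero with $v_3,v_4>0$. In terms of $k=w_1e_1/D_1$, its first two components are $k-1$ and $kh(z_1)+(a_2+1)^2$. Since $h'(z_1)\ne0$, the zero is nondegenerate.

So for small $\delta$, the map $\Phi_\delta$ has a nondegenerate zero with positive weights and $Q\ne0$. We call the resulting data the *base coalition*. The trace of $\mathsf J$ is negative by Proposition 3.2. Hence its characteristic polynomial is $s^3(s+s_0)$ with $s_0>0$.

For nearby $(w_1,z_1,v_3,v_4)$, the polynomial in (3.3) factors smoothly as
$$(s+\tilde s_0)(s^3+q_2s^2+q_1s+q_0).$$
The cubic factor is $f(s)$ times a function that does not vanish at $0$. Thus $q=(q_0,q_1,q_2)$ is obtained from $(f(0),f'(0),\frac12f''(0))$ by an invertible triangular matrix, and $(q,E)$ are local coordinates. Setting $E=0$, we get a smooth family of coalitions and stationary points that realizes every small $q$.

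**Step 2. The quadratic term.** Work with the base coalition, and let $V$ be the vector field of (3.1). Define a curve $\hat\xi(u)$ by $F_j(\hat\xi_j(u))=u$, so that $\hat\xi(C)=\xi^*$. Along it, $y_j(u)=y_j+\alpha_j(u-C)$ and
$$V(\hat\xi(u))=-\frac{\Gamma(u)}{Z(u)}\mathbf 1,\tag{6.3}$$
where
$$Z(u)=\sum_jw_j\Big(\frac{y_j(u)}{y_j}\Big)^{-m/\beta_j},\qquad\Gamma(u)=\sum_jw_j\Big(\frac{y_j(u)}{y_j}\Big)^{-m/\beta_j}\big(y_j(u)-u\big).$$
We have $Z(C)=1$, $\Gamma(C)=0$ and $\Gamma'(C)=-\gamma f(0)=0$. A second differentiation gives
$$\Gamma''(C)=\gamma(1-\gamma)\sum_jw_j\frac{e_j+D_j/\gamma-\beta_j/m}{D_j^2}=Q.$$
The last equality uses $f'(0)=\sum_jw_j(D_j-e_j)/D_j^2=0$.

Any vector $r$ in the kernel of $\mathsf J$ has $D_jr_j$ independent of $j$. So the kernel is spanned by $r=\hat\xi'(C)$, and the zero eigenvalue has a single Jordan block. A left null vector $l\ne0$ satisfies $l_jD_j=(l\cdot\mathbf 1)w_j(D_j-e_j)$, so $l\cdot\mathbf 1\ne0$. Differentiating (6.3) twice and applying $l$ gives
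$$l\cdot V''(\xi^*)(r,r)=-Q\,(l\cdot\mathbf 1)\ne0.\tag{6.4}$$

**Step 3. The limit equation.** Apply (F1) to the family from Step 1. Since there is a single Jordan block, we can choose coordinates on the center manifold, smoothly in $q$, in which
$$x_1'=x_2+O(|x|^2),\qquad x_2'=x_3+O(|x|^2),\qquad x_3'=-q_0x_1-q_1x_2-q_2x_3+O(|x|^2).$$
At $q=0$, the $x_1$-axis is tangent to $r$ and the coordinate $x_3$ is given by a left null vector. By (6.4), the coefficient of $x_1^2$ in the last equation is nonzero. We scale $x$ to make it $1$.

Fix real numbers $p_0,p_1,p_2$. Put
$$q=(\varepsilon^3p_0,\ \varepsilon^2p_1,\ \varepsilon p_2),\qquad x_j=\varepsilon^{j+2}\zeta_j,\tag{6.5}$$
and use $\varepsilon\tau$ as time. As $\varepsilon\to0$, the vector field converges in $C^1$ on compact sets to that of
$$\zeta'''+p_2\zeta''+p_1\zeta'+p_0\zeta=\zeta^2,\qquad(\zeta_1,\zeta_2,\zeta_3)=(\zeta,\zeta',\zeta'').\tag{6.6}$$

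For $(p_0,p_1,p_2)=(\sqrt2,1,0)$, the substitution $x=\sqrt2-2\zeta$ turns (6.6) into the Michelson equation. By (F3) and (F4), system (3.1) then has a horseshoe for small $\varepsilon$.

Next take $p_1=p_2=1$. At $p_0=1$, the characteristic polynomial is $\chi(s)=(s+1)(s^2+1)$. As $p_0$ increases, the root $\mathrm i$ moves with velocity $-1/\chi'(\mathrm i)=(1+\mathrm i)/4$. A mode $\eta e^{\mathrm i\tau}$ and its conjugate produce the second-order terms $2|\eta|^2/\chi(0)$ and $\eta^2e^{2\mathrm i\tau}/\chi(2\mathrm i)$, together with the conjugate of the latter. So the cubic normal-form coefficient is
$$\frac1{\chi'(\mathrm i)}\Big(\frac4{\chi(0)}+\frac2{\chi(2\mathrm i)}\Big)=-\frac{27+31\mathrm i}{30}.$$
By (F2), for $p_0$ slightly above $1$, equation (6.6) has a hyperbolic attracting periodic orbit. By (F4), so does (3.1) for small $\varepsilon$. The stable manifold of the origin of (6.6) is a curve whose tangent is close to $(1,-1,1)$. Therefore
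$$(\zeta_1,0,0)\text{ lies in the basin of the cycle of (6.6) for small }\zeta_1>0.\tag{6.7}$$

For three agents, omit agent 4 and the third component of $\Phi_\delta$. Step 1 then realizes $(s+\tilde s_0)(s^2+q_1s+q_0)$, with $\tilde s_0>0$, for all small $q_0,q_1$. Fix a small $q_0>0$ and let $q_1$ cross zero. By (F2), there are nonconstant periodic orbits near the stationary point.

**Step 4. Aggregate consumption determines the orbit.** Put $\varphi_i=\log\theta_i/(1-\gamma)$. By (6.1), $\varphi'=F(\varphi)-C\mathbf 1$. At a stationary point, the derivative of $F$ with respect to $\varphi$ is
$$(dF\,\eta)_i=-\gamma^{-1}D_i\big[\gamma\eta_i+(1-\gamma)\,w\cdot\eta\big].$$
In the inner product $\langle\eta,\tilde\eta\rangle=\sum_i\gamma w_i\eta_i\tilde\eta_i/D_i$, we get
$$\langle\eta,dF\,\eta\rangle=-\gamma\sum_iw_i\eta_i^2-(1-\gamma)(w\cdot\eta)^2.$$
This form is negative definite, and it stays so on a small ball, uniformly for nearby data. Two solutions in the ball with the same function $C(\cdot)$ therefore approach each other exponentially. If both stay in the ball for all $\tau\in\mathbb R$, they coincide.

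Let $K$ be one of the periodic orbits or horseshoes of Step 3, taken inside this ball. The map sending a point of $K$ to the function $C(\cdot)$ along its orbit is continuous and injective. It therefore conjugates the flow on $K$ to translation on its image.

By Proposition 3.1, we can choose $b$ so that the solution starts in $K$ and has $K$ as its limit set. Then $\Omega$ is the image of $K$, which gives the three examples. The assertions about changes of the data follow from (F4). ∎

### Appendix C: Proof of Theorem 4.3

(i) Stationary points correspond to the zeros of
$$\sum_j\Lambda_jy_j(u)^{-m/\beta_j}\big(y_j(u)-u\big),\qquad y_j(u)=\alpha_j(u-A_j),\quad u>\max_jA_j.$$
This function is analytic and is negative for large $u$. So every compact set contains only finitely many stationary points. The divergence is negative, so there are no periodic orbits, homoclinic loops or heteroclinic cycles.

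Suppose that a solution has a nonstationary limit point. It then crosses a transversal through that point repeatedly. An arc between two successive crossings, together with the segment of the transversal between them, bounds a Jordan domain. By the divergence theorem, the flow across the segment is inward. So the solution is trapped in the domain and is bounded. The Poincaré–Bendixson theorem now gives one of the closed curves just excluded.

Hence either $\xi$ converges to a stationary point or $|\xi|\to\infty$. In the second case $\max_j\xi_j\to\infty$, because $y$ is bounded. At each late time, either $y_i$ or $w_i$ is then small, and so $c_i=w_iy_i\to0$.

(ii) Normalize as in (6.2). Since $\Delta<2\gamma$, there is $a_*>0$ with $|a_j-a_*|<1$ for all $j$. Put
$$\kappa=a_*^{-2},\qquad k_j=(\kappa-D_j)(e_j-D_j).$$
Substituting (6.2) gives
$$a_*^2a_j^2\,(D_j^2-k_j)=(a_*z_j-a_j)^2+\big[1-(a_j-a_*)^2\big]z_j>0.\tag{6.8}$$
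Now consider
$$\tilde f(s):=(s+\kappa)f(s)=s+\sum_jw_j(\kappa+e_j-D_j)+\sum_j\frac{w_jk_j}{s+D_j}.$$
If $\operatorname{Re}s\ge0$, then $|s+D_j|\ge D_j$. So (6.8) implies
$$\sum_jw_j\Big(1-\frac{k_j}{|s+D_j|^2}\Big)>0.$$
The left side equals $\operatorname{Im}\tilde f(s)/\operatorname{Im}s$ for nonreal $s$, and equals $\tilde f'(s)$ for real $s$. Thus $f$ has at most one zero in the closed right half-plane, and that zero is real and simple.

By (3.3), the stationary point is either hyperbolic, or has a simple zero eigenvalue with all other eigenvalues stable. In the first case, for nearby data, the only orbit staying in a small neighborhood is stationary. In the second case, all such orbits lie on a one-dimensional center manifold, which carries no nonconstant periodic orbit. ∎

### Appendix D: Proof of Theorem 4.4

We can no longer choose $\xi(0)$. Instead we add a small minority of agents who steer the solution into the basin of the cycle and then become negligible.

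With equal weights and $b_i=1$, agents with the same $(\alpha_i,\rho_i)$ have the same $\xi_i$. So a coalition with $n_j$ agents of type $j$ obeys (3.1) for the types, with $\Lambda_j$ proportional to $n_j$ and $\xi_j(0)=L:=\log N$.

**Step 1. Choice of four types.** We choose the base coalition of Appendix B so that
$$A_j<-C/m,\quad\text{or equivalently}\quad\alpha_j<(1-\gamma)^2z_j,\qquad j=1,\dots,4.\tag{6.9}$$
Take $\alpha_-$ close to $0$ and $\alpha_+$ slightly above $4\gamma(1-\gamma)$, so that the hypothesis of Theorem 4.2 holds. Then $z_2$ is close to $(1-2\gamma)/(1-\gamma)$. So (6.9) holds for $j=2$ because $1-2\gamma>4\gamma$. It holds for $j=1,3$ because $z_j>1$. For $j=4$, we first fix $\delta$ and then take $\alpha_4$ small.

Use the family (6.5) that has an attracting cycle, and call the cycle $K$. Below, $\xi\in\mathbb R^4$, $w_j$ and $\Psi$ refer to these four types alone.

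Add a type $0$ with $\alpha_0=\alpha_-$, weight $\Lambda_0>0$, and $A_0=-u/m$. Here $u$ is close to the stationary value $C=1/m$. By (6.9), $A_j<A_0<0$, so all discount rates are positive. Let $\omega$ be the share of type $0$ in $\sum_{j=0}^4\Lambda_je^{m\xi_j}$. If the terms containing $y_0$ are dropped, the equations become
$$\xi_j'=\gamma F_j+(1-\omega)\Psi-\omega\gamma u,\qquad\omega'=(1-\gamma)\,\omega(1-\omega)\Big(A_0-\sum_{j=1}^4w_jF_j\Big).\tag{6.10}$$
The point $(\hat\xi(u),1)$ is stationary, with eigenvalues $-D_1,\dots,-D_4$ and $u$. Let $\mathcal O(u)$ be the branch of its unstable manifold in $\{\omega<1\}$.

**Step 2. For small $\varepsilon$ and suitable $u$, the orbit $\mathcal O(u)$ converges to $K\times\{0\}$.** Equation (6.6) has the nondegenerate stationary points $0$ and $(p_0,0,0)$. So the four-type system has two corresponding stationary points $\hat\xi(u_1)$ and $\hat\xi(u_2)$, with $u_2-u_1=O(\varepsilon^3)$. For $k=1,2$, the orbit $\mathcal O(u_k)$ is the segment $\{\hat\xi(u_k)\}\times(0,1)$. Along it, $\omega$ tends to zero at rate $u_k$.

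At the base coalition with $u=C$, the variable $\omega$ adds the stable eigenvalue $-C$ at $(\xi^*,0)$. So (F1) applies to (6.10), with the center manifold of Appendix B. Fix a small $\omega_0>0$. Let $P(u)$ be the $x$-coordinates of the projection of the point where $\mathcal O(u)$ crosses $\{\omega=\omega_0\}$. The crossing is transversal, so $P$ is $C^2$ with bounds uniform in $\varepsilon$.

The projection of $\mathcal O(u_k)$ tends to $\hat\xi(u_k)$ at rate at least $u_k$. All eigenvalues on the center manifold at that point are small, so this projection must be constant. Hence $P(u_1)=0$, and $P(u_2)$ is the second stationary point. For $\vartheta\in(0,1)$, linear interpolation gives
$$P\big(u_1+\vartheta(u_2-u_1)\big)=\vartheta P(u_2)+O(\varepsilon^6).$$
In the coordinates (6.5), this point tends to $(\vartheta p_0,0,0)$. By (6.7), it lies in the basin of $K$ if $\vartheta$ is small and then $\varepsilon$ is small. This proves the claim.

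Fix such $\varepsilon$ and $u$. The conclusion survives small changes of the data, so we may assume that $\Lambda_1,\dots,\Lambda_4$ are rational.

**Step 3. For fixed $\Lambda_0$, the solution passes within $o(1)$ of $(\hat\xi(u),1)$ as $L\to\infty$.** By Proposition 3.1, all $y_j$ and $\xi_j'$ are bounded independently of $L$ and $\Lambda_0$. Since $A_0>A_j$, there are $B$ and $\eta>0$ such that
$$(\xi_0-\xi_j)'=\gamma(F_0-F_j)\ge\eta\quad\text{whenever }\xi_j\ge B,\qquad j=1,\dots,4.\tag{6.11}$$
Consider the region
$$\mathcal R=\{\xi_0\ge B+G,\ \ \xi_0-\xi_j\ge G\ \text{ for }j=1,\dots,4\}.$$
For large $G$, both $1-\omega$ and $y_0$ are small in $\mathcal R$. So $2A_0\le\xi_0'\le A_0/2$ while the solution is there.

By (6.11), for large $L$ the solution enters $\mathcal R$ within a time independent of $L$. It can leave only through $\xi_0=B+G$. While it is in $\mathcal R$, each $\xi_j$ decreases whenever $\xi_j\ge B$.

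It takes a time of order $L$ for $\xi_0$ to fall to $\sqrt L$. By then every $\xi_j$ with $j\ge1$ is at most $B$, since otherwise (6.11) would make $\xi_0-\xi_j$ of order $L$. The further fall of $\xi_0$ to $\sqrt L/2$ takes a time tending to infinity. During it, $\xi$ stays in a fixed compact set, $\omega=1-o(1)$, and
$$\xi_j'=\gamma\big(F_j(\xi_j)-u\big)+o(1).$$
Since $F_j$ is strictly decreasing, the claim follows.

**Step 4. Convergence to a cycle.** Let $\Lambda_0\to0$ through rational values. For each value, choose a coalition with these proportions. By Step 3, we can take the sizes so large that the distance of closest approach to $(\hat\xi(u),1)$ tends to zero. We have
$$y_0=\Big(\frac{\Lambda_0(1-\omega)}{\omega\sum_{j=1}^4\Lambda_je^{m\xi_j}}\Big)^{\beta_0/m}.$$
So the terms dropped in (6.10) tend to zero, uniformly on compact subsets of $\{0<\omega\le1\}$.

The solutions must leave a small fixed neighborhood of $(\hat\xi(u),1)$, because $1-\omega$ grows exponentially there. The time they spend in it tends to infinity. Shift time to the moment of exit. A subsequence then converges locally uniformly to a nonconstant solution of (6.10) that stays in the neighborhood for all negative times. This limit is $\mathcal O(u)$. By Step 2, our solutions therefore come arbitrarily close to $K\times\{0\}$.

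Choose a compact neighborhood $U$ of $K$ inside its basin, on whose boundary the four-type field points strictly inward. We may assume that $\Psi<0$ on $U$, because $K$ is close to $\xi^*$ and $\Psi(\xi^*)=-\gamma C$. Type $0$ changes $\Psi$ by $O(\omega)$. Fix $\eta_0>0$ so small that both properties survive this change on
$$\{\xi\in U,\ \Lambda_0e^{m\xi_0}\le\eta_0\}.$$
On the face $\Lambda_0e^{m\xi_0}=\eta_0$, we have $y_0\to0$ as $\Lambda_0\to0$. So $F_0<0$ and $\xi_0'<0$ there. Thus, for small $\Lambda_0$ in the subsequence, the solution enters this set and never leaves it.

In this set $\xi_0'\le\gamma F_0(\xi_0)$, which is at most $\gamma A_0/2$ for large $\xi_0$. Also $\xi_0$ is bounded below. So $\xi_0$ eventually lies in a compact interval $I$ that does not depend on $\Lambda_0$.

At $\Lambda_0=0$, the five-type system consists of the four-type system and the equation $\xi_0'=\gamma F_0(\xi_0)+\Psi(\xi)$. Over $U$, the latter has bounded forward solutions, and it is contracting because $F_0'<0$. So this system has a hyperbolic attracting periodic orbit over $K$, whose basin contains $U\times I$. By (F4), the same holds for small $\Lambda_0>0$, and our solution converges to the perturbed orbit. Aggregate consumption is nonconstant on $K$ by Step 4 of Appendix B. By continuity it is nonconstant on the perturbed orbit, so the coalition is cyclic.

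In $\mathbb R^N$, the linearized difference between two agents of type $j$ decays at rate $D_j(\tau)>0$. So the orbit is also hyperbolic and attracting in $\mathbb R^N$. This gives the open set of data.

**Step 5. Reversals of the ranking.** Take two agents $i,k$ of type 2. With equal weights,
$$\log(c_i/c_k)=(m-\beta_i)\xi_i-(m-\beta_k)\xi_k.\tag{6.12}$$
By (6.9), $\alpha_2<1-\gamma$, so $m>\beta_2$. A small increase of $A_i$ makes $\xi_i>\xi_k$ along the periodic orbit, and a small decrease makes $\xi_i<\xi_k$. So the mean of (6.12) over a period takes both signs as $A_i$ varies. This remains true after a slight change of $\alpha_i$. By continuity, the open set contains data with $\beta_i\ne\beta_k$ for which the mean is zero.

Suppose that (6.12) vanished along the whole orbit. Then $\xi_i$ would be a multiple of $\xi_k$, and differentiating would express $(\beta_k-\beta_i)\Psi$ as a function of $\xi_k$. So $\xi_k$ would be a periodic solution of a scalar autonomous ODE, and hence constant. Then $\Psi$ would be constant, and by the same argument so would every $\xi_j$. This is a contradiction.

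Hence (6.12) takes both signs on the periodic orbit. It therefore changes sign infinitely often along the solution. ∎
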